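# Long-Term Forecasting of Ergodic Dynamical Systems at the Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider forecasting the law of an ergodic Markov process at all future times from $n$ observed transitions. Inzerilli, Kostic, Lounici, Novelli and Pontil proved that their deflate-learn-inflate estimator has a maximum mean discrepancy error of order $n^{-\alpha/(2(\alpha+\beta))}$, uniformly in time. Here $\alpha\in(1,2]$ measures the regularity of the Koopman operator and $\beta\in(0,1]$ the spectral decay of the kernel. We show that the minimax rate is $n^{-1/2}$ for every $\alpha\in(1,2]$, with no logarithmic factor and no assumption on the spectral decay. It is attained by refitting an undersmoothed ridge estimator on a fresh block of data at each time step. We also prove a faster rate for the original estimator. Finally, we show that $\alpha=1$ is the threshold. At $\alpha=1$ the worst-case exponent depends on the constants of the model, and we determine it. Below $\alpha=1$ no polynomial rate holds in the worst case.

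## 1 INTRODUCTION

Many dynamical systems are known only through observed transitions. A basic task is to predict from such data how an initial distribution of states will evolve. If the system is ergodic, the prediction should be accurate during the transient and also at equilibrium. The natural loss is therefore the largest error over the infinite future.

Koopman operator regression approaches this task by learning the conditional expectation operator on a reproducing kernel Hilbert space (RKHS) and iterating it [2]. Its one-step error has been studied extensively [3, 4, 5], and errors over finite horizons are treated in [6]. For the infinite horizon, Inzerilli et al. [1] introduced the deflate-learn-inflate (DLI) paradigm. Their main result [1, Thm. 2] uses $n$ transitions and $n_0$ samples of the initial law. It states that, with probability $1-\delta$, the maximum mean discrepancy (MMD) between the true and predicted laws is at all times of order at most

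$$
n^{-\frac{\alpha}{2(\alpha+\beta)}}\ln\delta^{-1}+\sqrt{\frac{\ln\delta^{-1}}{n\wedge n_0}}.\tag{1}
$$

The parameters $\alpha\in(1,2]$ and $\beta\in(0,1]$ are defined in Sec. 4. The first exponent is always below $1/2$ and can be arbitrarily close to $1/4$. We know of no faster uniform-in-time bound in this setting.

The first term of (1) is the cost of learning the whole operator, whereas a forecast only requires its action on one initial law. For a single step, functionals of this kind can be estimated at rate $n^{-1/2}$ by kernel weighting or undersmoothed ridge regression [7, 8]. The same rate is known for a scalar policy value over a finite horizon, with bounds that grow with the horizon [9]. We take the weighting viewpoint from these works, and the combination of undersmoothing with sample splitting from [10].

An infinite horizon raises two further difficulties. The iterates must remain stable under regularization far too weak for the argument of [1], which relies on convergence in the RKHS operator norm. In addition, one sample has to serve every time step without a loss in the rate.

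**Contributions.** (i) We introduce a blockwise version of DLI with uniform error $O(\sqrt{\ln(2/\delta)/(n\wedge n_0)})$. This holds under the hypotheses of (1) with the spectral decay assumption removed (Thm. 2), and it is optimal in $n$, $n_0$ and $\delta$ (Prop. 2). (ii) For the unmodified estimator of [1], a smaller ridge parameter raises the exponent to $\min\{\frac12,\frac{\alpha}{\alpha+\beta+1}\}$, up to a logarithm (Thm. 3). (iii) A one-pass variant attains the parametric rate whenever the operator is power bounded on the RKHS (Thm. 4). (iv) We locate the regularity threshold for the parametric rate and find the minimax exponent at the threshold (Thm. 5).

**Paper Organization.** Sec. 2 fixes the setting and Sec. 3 describes the estimator. Sec. 4 gives the upper bounds and Sec. 5 the lower bounds. Proofs not given in the text are in the supplementary material.

**Notations.** The symbol $\|\cdot\|$ denotes a Hilbert space norm or an operator norm, and $\|\cdot\|_{\rm HS}$ the Hilbert-Schmidt norm. We set $(u\otimes v)h=\langle v,h\rangle u$, $[n]=\{1,\dots,n\}$ and $B_\gamma=B+\gamma I$. Unless stated otherwise, $\lesssim$ hides an absolute constant.

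## 2 DISTRIBUTION FORECASTING

We work in the framework of [1]. All operators below are the centered ones.

**Background.** Let $(X_t)_{t\ge0}$ be a Markov chain on $\mathcal X$ with transition kernel $P$ and unique invariant law $\pi$. Let $\mu_t$ be the law of $X_t$. We assume that $q_0=d\mu_0/d\pi$ belongs to $L^2_\pi$, and note that $\|q_0\|\ge1$. The deflated Koopman operator

$$
(Af)(x)=\int f(y)P(x,dy)-\int f\,d\pi
$$

is a contraction of $L^2_\pi$. As in [1], we assume throughout that its spectral radius is less than one. We fix any finite number $s\ge\sum_{t\ge0}\|A^t\|$, so that $s\ge1$.

The data are $n\ge12$ independent pairs $(x_i,y_i)$ with $x_i\sim\pi$ and $y_i\sim P(x_i,\cdot)$. We also have an independent i.i.d. sample of size $n_0$ from $\mu_0$, with empirical measure $\hat\mu_0$.

**Kernel Mean Embedding of the Flow.** Let $k$ be a measurable kernel with separable RKHS $\mathcal H$. We assume throughout that $k(x,x)\le\kappa^2$ for $\pi$-almost every $x$. Write $k_x=k(x,\cdot)$, $k_\nu=\int k_x\,\nu(dx)$ and $\|\nu\|_{\mathcal H^*}=\|k_\nu\|$. The loss of a forecast $(\hat\mu_t)$ up to a horizon $\tau\in\mathbb N\cup\{\infty\}$ is

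$$
\mathcal E_\tau=\sup_{1\le t\le\tau}\|\hat\mu_t-\mu_t\|_{\mathcal H^*}.
$$

Let $\phi(x)=k_x-k_\pi$ and define $S:\mathcal H\to L^2_\pi$ by $Sh=\langle h,\phi(\cdot)\rangle$. The covariance and cross-covariance are

$$
C=S^*S=\mathbb E\,\phi(x_1)\otimes\phi(x_1),\qquad T=S^*AS=\mathbb E\,\phi(x_1)\otimes\phi(y_1).
$$

We have $\|C\|\le\operatorname{tr}C\le\kappa^2$ and $k_{\mu_t}-k_\pi=S^*A^{*t}q_0$.

We say that a bounded operator $G$ on $\mathcal H$ *represents* $A$ if $AS=SG$. In that case

$$
k_{\mu_t}-k_\pi=G^{*t}S^*q_0,\qquad \mathbb E[\phi(y_i)\mid x_i]=G^*\phi(x_i)\ \text{ a.s.}\tag{2}
$$

For $\gamma>0$ we use the whitened norm $\|u\|_\gamma=\|C_\gamma^{-1/2}u\|$. It is nonincreasing in $\gamma$, and

$$
\|S^*f\|_\gamma\le\|f\|,\qquad \sqrt\gamma\,\|u\|_\gamma\le\|u\|\le\sqrt{\kappa^2+\gamma}\,\|u\|_\gamma.\tag{3}
$$

**Koopman Operator Regression.** Given $m$ pairs, let $\hat\pi_x,\hat\pi_y$ be the empirical laws of the inputs and outputs. Let $\hat C,\hat T$ be the empirical covariance and cross-covariance, centered at $k_{\hat\pi_x}$ and $k_{\hat\pi_y}$ and normalized by $1/m$. The kernel ridge regression (KRR) estimator is $\hat G=\hat C_\gamma^{-1}\hat T$. Its adjoint acts by weighting the outputs:

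$$
\hat G^*u=\sum_i v_i(u)k_{y_i},\qquad v_i(u)=\tfrac1m\langle k_{x_i}-k_{\hat\pi_x},\hat C_\gamma^{-1}u\rangle.\tag{4}
$$

These weights sum to zero and satisfy

$$
\|v(u)\|^2\le\tfrac1m\langle u,\hat C_\gamma^{-1}u\rangle,\qquad r(u):=u-\sum_iv_i(u)k_{x_i}=\gamma\hat C_\gamma^{-1}u.\tag{5}
$$

The DLI forecast of [1] fits $\hat G$ on all $n$ pairs and sets $k_{\hat\mu_t}=k_{\hat\pi_y}+\hat G^{*t}(k_{\hat\mu_0}-k_{\hat\pi_y})$.

**Remark 1 (Undersmoothing).** For $u=S^*q_0$, the population counterpart of the bound on $\|v(u)\|^2$ is at most $\|q_0\|^2/m$ for every $\gamma$, by (3). This suggests taking $\gamma$ much smaller than the value that is best for learning the operator.

## 3 BLOCKWISE DEFLATE-LEARN-INFLATE

Choose disjoint blocks $I_0,I_1,\ldots\subset[n]$ of sizes

$$
m_t=2\Big\lfloor\frac{n}{2(t+1)(t+2)}\Big\rfloor .
$$

These sizes sum to at most $n$. Let $H\ge1$ be the index of the last nonempty block. Then

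$$
m_0\ge\frac n4,\qquad m_t\ge\frac n{12t^2}\quad(1\le t\le H),\qquad n\le12(H+1)^2.\tag{6}
$$

The estimator has one parameter $\gamma>0$ and three steps.

**Deflate.** Let $\hat\pi$ be the empirical law of the outputs in $I_0$, and set $u_0=k_{\hat\mu_0}-k_{\hat\pi}$.

**Learn.** For $t=1,\dots,H$, fit KRR on $I_t$ with ridge parameter $\gamma_t=\gamma n/m_t$, and compute the weights $v_t=v(u_{t-1})$ from (4). Set

$$
u_t=\sum_{i\in I_t}v_{t,i}k_{y_i}.\tag{7}
$$

For $t>H$ the block is empty and $u_t=0$.

**Inflate.** Output the signed measure of total mass one

$$
\hat\mu_t=\hat\pi+\sum_{i\in I_t}v_{t,i}\delta_{y_i}.\tag{8}
$$

To compute $v_t$, let $\mathsf K$ be the Gram matrix of the inputs of $I_t$ and $\mathsf J$ the centering matrix. Then $v_t=(\mathsf{JKJ}+n\gamma I)^{-1}\mathsf J\,[u_{t-1}(x_i)]_{i\in I_t}$. The whole trajectory needs one linear solve per block.

Fresh blocks make the weights at time $t$ independent of the outputs they multiply, given the inputs. Shrinking blocks are affordable because the deflated signal $u_t$ decays geometrically, as we prove next.

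## 4 UNIFORM FORECASTING BOUNDS

We begin with a bound that does not depend on how the weights are learned. A *weighted forecast* is any forecast of the form (7)–(8), where $\hat\pi$ is a probability measure, $u_0=k_{\hat\mu_0}-k_{\hat\pi}$, and each $v_t$ sums to zero. The sets $I_t$ may overlap, so the original DLI forecast is included.

**Theorem 1.** *Suppose that $G$ represents $A$, and let $p_\tau=\sup_{0\le t\le\tau}\|G^t\|$. For a weighted forecast, define*

$$
r_t=u_{t-1}-\sum_{i\in I_t}v_{t,i}k_{x_i},\qquad \zeta_t=\sum_{i\in I_t}v_{t,i}\xi_i,\qquad \xi_i=k_{y_i}-\mathbb E[k_{y_i}\mid x_i],
$$

*and $\varepsilon_0=\|\hat\mu_0-\mu_0\|_{\mathcal H^*}+2\|\hat\pi-\pi\|_{\mathcal H^*}$. Then, almost surely,*

$$
\mathcal E_\tau\le p_\tau\Big(\varepsilon_0+\sum_{t\ge1}\big[\|\zeta_t\|+\min\{\|r_t\|,\|G^*r_t\|\}\big]\Big).
$$

*Proof.* Since the weights sum to zero, we may replace $k_{x_i},k_{y_i}$ by $\phi(x_i),\phi(y_i)$ in the weighted sums. By (2), $u_t=G^*(u_{t-1}-r_t)+\zeta_t$. Iterating and using (2) again gives

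$$
k_{\hat\mu_t}-k_{\mu_t}=k_{\hat\pi}-k_\pi+G^{*t}(u_0-S^*q_0)+\sum_{j=1}^tG^{*(t-j)}(\zeta_j-G^*r_j).
$$

The triangle inequality concludes the proof. ∎

Given the inputs, the $\xi_i$ are independent and centered, with norm at most $2\kappa$ and second moment at most $\kappa^2$. Suppose that $v_t$ does not use the outputs in $I_t$. Conditioning on all the other data and applying Pinelis' inequality (App. A) gives

$$
\mathbb E\|\zeta_t\|^2\le\kappa^2\,\mathbb E\|v_t\|^2,\qquad \mathbb P\Big\{\|\zeta_t\|>2\kappa\|v_t\|\sqrt{2\ln(2/\delta)}\Big\}\le\delta.\tag{9}
$$

To sum the series in Thm. 1 we need the regularized dynamics to be stable. This is not immediate, since $\|A\|$ may equal one and regularization need not be a small perturbation of $A$. Call $F=f(C)$ a *$\gamma$-filter* if $0\le f(\lambda)\le\min\{1/\lambda,1/\gamma\}$ on $[0,\kappa^2]$. An example is $C_\gamma^{-1}$. The next lemma shows that filters preserve exponential stability, with no regularity assumption.

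**Lemma 1.** *Let $g=1/(16s^2)$. For $i\in[t]$, let $F_i$ be a $\gamma_i$-filter, with arbitrary $\gamma_i>0$. Then for all $u\in\mathcal H$ and $\gamma'>0$,*

$$
\|T^*F_t\cdots T^*F_1u\|_{\gamma'}\le2(1-g)^t\|u\|_{\gamma_1}.
$$

The remaining hypotheses behind (1) are as follows. Only Thm. 3 uses the second.

**(RC\*)** *Regularity.* $\mathcal H$ is dense in $L^2_\pi$, and $TT^*\preceq a^2C^{1+\alpha}$ for some $a>0$.

**(SD\*)** *Spectral decay.* For some $b>0$ and $\beta\in(0,1]$, the eigenvalues of $C$ satisfy $\lambda_j(C)\le bj^{-1/\beta}$.

Under (RC\*) the powers of $G$ have an explicit bound. It takes the place of the Kreiss constant used in [1].

**Lemma 2.** *If (RC\*) holds with $\alpha\in[1,2]$, then $A$ is represented by $G=C^{(\alpha-1)/2}B$ with $\|B\|\le a$. If $\alpha>1$, then*

$$
p_\infty\le\bar p:=\max\{1,\kappa a^{1/(\alpha-1)}\}.
$$

*If $\alpha=1$ and $A$ has finite rank, then $p_\infty<\infty$.*

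We also need to control one KRR step.

**Proposition 1.** *Let (RC\*) hold with $\alpha\in[1,2]$. Fit KRR on $m$ pairs, and let $\Lambda=m\gamma/\kappa^2$ and $\epsilon\in(0,1/2]$. The following holds with probability at least $1-18me^{-\Lambda\epsilon^2/136}$. The operator $W=C_\gamma^{1/2}\hat C_\gamma^{-1}C_\gamma^{1/2}$ has norm at most $2$, we have $\|k_{\hat\pi_y}-k_\pi\|_\gamma\le\epsilon$, and for all $u\in\mathcal H$,*

$$
\|\hat G^*u-T^*C_\gamma^{-1}u\|_\gamma\le4\epsilon\|u\|_\gamma,\qquad \|v(u)\|^2\le\tfrac2m\|u\|_\gamma^2,\qquad \|G^*r(u)\|\le2a\gamma^{\alpha/2}\|u\|_\gamma.
$$

We can now state the main result.

**Theorem 2.** *There are absolute constants $c_0,c_1\ge1$ with the following property. Let (RC\*) hold with $\alpha\in(1,2]$, let $\delta\in(0,1)$, and suppose that*

$$
c_0s^4\,\frac{\ln(n/\delta)}n\le\frac{\gamma}{\kappa^2}\le n^{-1/\alpha}.\tag{10}
$$

*Then, with probability at least $1-\delta$, the blockwise forecast satisfies*

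$$
\sup_{t\ge1}\|\hat\mu_t-\mu_t\|_{\mathcal H^*}\le c_1\kappa\,\bar p^{\,2}s^6\Big(\frac{\|q_0\|}{\sqrt n}+\frac1{\sqrt{n_0}}\Big)\sqrt{\ln\frac2\delta}.
$$

*Proof.* Put $\ell=\ln(2/\delta)$ and $\epsilon=g/16$. All blocks $1\le t\le H$ have the same value $\Lambda=n\gamma/\kappa^2$. For $c_0$ large enough, Prop. 1 therefore holds on all of them with probability at least $1-9ne^{-\Lambda\epsilon^2/136}\ge1-\delta/4$. Applying (9) at level $\delta/(8t^2)$ gives $\|\zeta_t\|\lesssim\kappa t\sqrt\ell\,\|v_t\|$ for all $t$, with probability at least $1-\delta/4$. Pinelis' inequality gives $\varepsilon_0\lesssim\kappa\sqrt{\ell/(n\wedge n_0)}$ with probability at least $1-\delta/2$. We work on the intersection of these events.

*Decay of the signal.* Let $N_t=\|u_t\|_{\gamma_{t+1}}$ for $0\le t\le H$, where $\gamma_{H+1}:=\gamma_H$. By (3), $N_0\le\|q_0\|+\varepsilon_0/\sqrt\gamma$. Prop. 1 gives

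$$
u_t=T^*C_{\gamma_t}^{-1}u_{t-1}+d_t,\qquad \|d_t\|_{\gamma_{t+1}}\le\|d_t\|_{\gamma_t}\le4\epsilon N_{t-1}.
$$

Unrolling this recursion and applying Lem. 1,

$$
N_t\le2(1-g)^tN_0+8\epsilon\sum_{j=1}^t(1-g)^{t-j}N_{j-1}.
$$

Since $8\epsilon=g/2$, Gronwall's inequality (App. A) yields

$$
N_t\le2(1-g/2)^tN_0.\tag{11}
$$

*Summation.* For $t\le H$, Prop. 1 and (6) give

$$
\|\zeta_t\|\lesssim t^2\kappa\sqrt{\ell/n}\,N_{t-1},\qquad \|G^*r_t\|\lesssim t^2a\gamma^{\alpha/2}N_{t-1}.
$$

The only other nonzero term in Thm. 1 comes from $r_{H+1}=u_H$. Since $\gamma_H\le\kappa^2n/2$, (3) and (6) give

$$
\|u_H\|\le\kappa\sqrt n\,N_H\le12(H+1)^2\kappa N_H/\sqrt n.
$$

By (11), the series in Thm. 1 is thus $\lesssim g^{-3}N_0D$, where $D=\kappa\sqrt{\ell/n}+a\gamma^{\alpha/2}$.

Finally, $a\kappa^{\alpha-1}\le\bar p$, so (10) gives $D\lesssim\bar p\kappa\sqrt{\ell/n}\le\bar p\sqrt\gamma$. Hence $N_0D\lesssim\bar p\,(\kappa\|q_0\|\sqrt{\ell/n}+\varepsilon_0)$. Thm. 1 and Lem. 2 complete the proof. ∎

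The interval (10) is nonempty once $n^{1-1/\alpha}\ge c_0s^4\ln(n/\delta)$. The proof of (1) also requires $n$ to be large. The single choice $\gamma=\kappa^2\ln^2(n)/n$ satisfies (10) for all large $n$, so the estimator needs no knowledge of $\alpha$, $a$, $s$ or $\delta$.

The same tools improve (1) for the estimator of [1] itself.

**Theorem 3.** *Let (RC\*) hold with $\alpha\in(1,2]$, let (SD\*) hold, and let $\delta\in(0,1)$. Take $\gamma=n^{-2/(\alpha+\beta+1)}$. For $n$ large enough, with probability at least $1-\delta$, the original DLI forecast satisfies*

$$
\mathcal E_\infty\le c\Big(n^{-\frac{\alpha}{\alpha+\beta+1}}\ln\frac n\delta+\sqrt{\frac{\ln(2/\delta)}{n\wedge n_0}}\Big).
$$

*The constant $c$ depends only on $\kappa,a,\alpha,b,\beta,s,\|q_0\|$. The threshold on $n$ depends only on these and on $\delta$.*

Since $\alpha+\beta>1$, this is polynomially faster in $n$ than (1) for every admissible $(\alpha,\beta)$. It is parametric when $\alpha>1+\beta$.

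To reach $\alpha=1$ without a logarithm, we replace KRR in the Learn step by one pass of stochastic approximation. This is a dual form of averaged least-squares gradient descent [11]. Split the block $I_t$ into $m=m_t/2$ couples $(x_i,y_i),(x_i',y_i')$, and put $\varphi_i=(k_{x_i}-k_{x_i'})/\sqrt2$. Starting from $e_0=0$, compute

$$
w_i=\eta\langle\varphi_i,e_{i-1}\rangle,\qquad e_i=e_{i-1}+u_{t-1}/m-w_i\varphi_i,\qquad i\in[m].\tag{12}
$$

Give weight $w_i/\sqrt2$ to $y_i$ and weight $-w_i/\sqrt2$ to $y_i'$. The whole trajectory costs $O(n(n+n_0))$ kernel evaluations and arithmetic operations.

**Theorem 4.** *Suppose that $G$ represents $A$, and let $\eta=(64\kappa s)^{-2}$. For all $n\ge12$, $n_0\ge1$ and $\tau\le\infty$, the one-pass forecast satisfies*

$$
\mathbb E\,\mathcal E_\tau\lesssim\kappa\,p_\tau s^5\Big(\frac{\|q_0\|}{\sqrt n}+\frac1{\sqrt{n_0}}\Big).
$$

By Lem. 2, this gives the parametric rate also when $\alpha=1$ and $A$ has finite rank. For that case, [1, Cor. 1] gives the exponent $1/(2(1+\beta))$.

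## 5 MINIMAX RATES

Fix $\alpha\in(0,2]$, $a>0$ and $\rho\in(0,1)$. For a kernel with $k(x,x)\le1$, let $\mathcal M_k$ be the set of models $(P,\mu_0)$ that satisfy (RC\*), $\|A\|\le\rho$ and $\|q_0\|\le2$. A two-point argument, as for a single mean embedding [12], shows that Thm. 2 is optimal in $n$, $n_0$ and $\delta$.

**Proposition 2.** *Suppose that $k_{x_+}$ and $k_{x_-}$ are linearly independent for some $x_\pm\in\mathcal X$. There is $c=c(k,\alpha,a,\rho)>0$ such that the following holds for $\delta\le1/8$ and $n\wedge n_0\ge\ln\delta^{-1}$. For every estimator, some model in $\mathcal M_k$ satisfies*

$$
\mathbb P\Big\{\mathcal E_1\ge c\sqrt{\ln\delta^{-1}/(n\wedge n_0)}\Big\}\ge\delta.
$$

*This model also satisfies (SD\*) with $b=1$ and every $\beta$.*

We next ask how much regularity the parametric rate requires. Take $n_0=n$ and define

$$
\mathfrak R_n=\sup_{(\mathcal X,k)}\ \inf_{(\hat\mu_t)}\ \sup_{\mathcal M_k}\ \mathbb E\,\mathcal E_\infty,
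$$

where the outer supremum runs over all state spaces and kernels bounded by one.

**Theorem 5.** *There is $c=c(\alpha,a,\rho)>0$ such that the following hold for all large $n$.*

1. *If $\alpha>1$, or if $\alpha=1$ and $a\le1$, then $c^{-1}n^{-1/2}\le\mathfrak R_n\le c\,n^{-1/2}$.*
2. *If $\alpha=1$ and $a>1$, then*
$$
n^{-\theta/2}e^{-c\sqrt{\ln n}}\le\mathfrak R_n\le c\,n^{-\theta/2},\qquad \theta=\frac{\ln(1/\rho)}{\ln(a/\rho)}<1.
$$
3. *If $\alpha<1$, then $\mathfrak R_n\ge(\ln n)^{-\ln\rho/\ln\alpha}/(c\ln\ln n)$.*

The lower bounds in parts 2 and 3 hold even when $\pi$ and $\mu_0$ are known. They use chains that carry a bit along many tracks and multiply it by unknown signs. The forecast depends on the product of the signs along a track, but with probability at least $3/4$ the data reveal no such product.

## 6 CONCLUSIONS

Under the regularity assumed in [1], the entire flow of distributions can be estimated at the same rate as a single mean embedding, whatever the spectrum of the kernel. The key fact is that regularization preserves the exponential stability of the deflated dynamics. This allows both undersmoothing and shrinking blocks.

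Some questions remain open. We do not know whether the unmodified estimator attains $n^{-1/2}$ when $\alpha\le1+\beta$, and we have not optimized the powers of $s$. The kernels in parts 2 and 3 of Thm. 5 depend on $n$, so a particular kernel may allow faster rates there. Like the theorems of [1], ours concern independent pairs rather than a single trajectory.

# Supplementary material

App. A states the standard results we use. App. B contains the remaining proofs.

## A Background

**Pinelis' inequality** [13, Thm. 3.5]. Let $Y_i$ be independent centered vectors in a separable Hilbert space, with $\|Y_i\|\le c_i$. Then

$$
\mathbb P\Big\{\big\|\textstyle\sum_iY_i\big\|\ge z\Big\}\le2\exp\Big(-\frac{z^2}{2\sum_ic_i^2}\Big).
$$

**Bernstein's inequality for operators** [14, Thm. 7.7.1]. Let $Y_i$ be finitely many independent, centered, self-adjoint operators with $\|Y_i\|\le R$. Suppose that $V=\sum_i\mathbb EY_i^2$ satisfies $\|V\|\le\sigma^2$ and $\operatorname{tr}V\le d\sigma^2$. Then for $z\ge\sigma+R/3$,

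$$
\mathbb P\Big\{\big\|\textstyle\sum_iY_i\big\|>z\Big\}\le8(d+1)\exp\Big(-\frac{z^2/2}{\sigma^2+Rz/3}\Big).
$$

For matrices, this is the cited theorem applied to $\pm\sum_iY_i$, after enlarging $V$ along its top eigenvector to have norm $\sigma^2$. It extends to separable Hilbert spaces by compressing to increasing finite-dimensional subspaces.

**Douglas' lemma** [15]. If $TT^*\preceq a^2DD^*$, then $T=DB$ for some $B$ with $\|B\|\le a$ and range in $(\ker D)^\perp$.

**The Bretagnolle-Huber inequality** [16, Ch. 2]. The two error probabilities of any test between laws $Q$ and $Q'$ sum to at least $\frac12e^{-\mathrm{KL}(Q\|Q')}$.

**Gronwall's inequality.** If nonnegative numbers satisfy $N_t\le U_t:=K\lambda^t+c\sum_{j=1}^t\lambda^{t-j}N_{j-1}$ for $t\ge0$, then $N_t\le K(\lambda+c)^t$. Indeed, $U_t=\lambda U_{t-1}+cN_{t-1}\le(\lambda+c)U_{t-1}$.

**Filters.** A $\gamma$-filter $F=f(C)$ has $\lambda f(\lambda)\le1$ and $\gamma f(\lambda)\le1$. By the spectral theorem,

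$$
0\preceq SFS^*\preceq I,\qquad \|SFu\|^2\le\min\Big\{2\|u\|_\gamma^2,\frac{\|u\|^2}{\gamma}\Big\},\qquad \|Fu\|^2\le\frac2\gamma\|u\|_\gamma^2.\tag{13}
$$

## B Proofs of Main Results

### B.1 Proof of Lemma 1

We combine an energy inequality familiar from products of projections [17] with Datko's passage from square summability to exponential decay [18].

Let $0\preceq\Pi_i\preceq I$ be arbitrary operators on $L^2_\pi$. Given $f_0$, set $f_i=\Pi_iA^*f_{i-1}$ and $h_i=(I-\Pi_i)A^*f_{i-1}$. Since $(I-\Pi_i)^2\preceq I-\Pi_i^2$ and $\|A\|\le1$,

$$
\|h_i\|^2\le\|f_{i-1}\|^2-\|f_i\|^2.
$$

So $\|f_i\|$ is nonincreasing and $\sum_i\|h_i\|^2\le\|f_0\|^2$. Moreover, $f_i=A^{*i}f_0-\sum_{j=1}^iA^{*(i-j)}h_j$. Young's convolution inequality gives

$$
\sum_{i\ge0}\|f_i\|^2\le s^2\Big(\|f_0\|^2+\sum_j\|h_j\|^2\Big)\le2s^2\|f_0\|^2.
$$

For $L=\lfloor4s^2\rfloor$, monotonicity gives $\|f_L\|^2\le2s^2\|f_0\|^2/(L+1)\le\|f_0\|^2/2$. Restart the argument every $L$ steps and use $2^{-x}\le1-x/2$ on $[0,1]$. This gives

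$$
\|f_t\|\le\sqrt2\cdot2^{-t/(8s^2)}\|f_0\|\le\sqrt2\,(1-g)^t\|f_0\|.
$$

Now take $f_0=SF_1u$, $\Pi_i=SF_{i+1}S^*$ for $i<t$, and $\Pi_i=I$ for $i\ge t$. Then $T^*F_t\cdots T^*F_1u=S^*f_t$, and the claim follows from (3) and (13). ∎

### B.2 Proof of Lemma 2

Douglas' lemma gives $T=C^{(1+\alpha)/2}B$, with $\|B\|\le a$ and the range of $B$ in $(\ker S)^\perp$. For $G=C^{(\alpha-1)/2}B$ we have $S^*(AS-SG)=T-CG=0$. The range of $AS-SG$ consists of mean-zero functions. On these $S^*$ is injective, because $\mathcal H$ is dense. Hence $AS=SG$.

Let $\alpha>1$, $\|h\|\le1$ and $z=BG^{t-1}h$. Then $\|C^{\alpha/2}z\|=\|SG^th\|=\|A^tSh\|\le\kappa$. Hölder's inequality for the spectral measure of $C$ gives

$$
\|G^th\|=\|C^{(\alpha-1)/2}z\|\le\|z\|^{1/\alpha}\|C^{\alpha/2}z\|^{1-1/\alpha}\le\|G^{t-1}\|^{1/\alpha}\big(\kappa a^{1/(\alpha-1)}\big)^{1-1/\alpha}.
$$

By induction, $\|G^t\|\le\bar p$ for all $t$.

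For the last claim we argue as in [1, Lem. 1]. Since $S$ is injective on the range of $G$, the operator $G$ has finite rank and each of its nonzero eigenvalues is an eigenvalue of $A$. Its spectral radius is therefore less than one. ∎

### B.3 Proof of Proposition 1

We may assume $\Lambda\epsilon^2\ge136$, since otherwise the claim is empty. In $\mathcal H\oplus\mathcal H$, let

$$
Z_i=\big(C_\gamma^{-1/2}\phi(x_i),\,C_\gamma^{-1/2}\phi(y_i)\big),\qquad \Sigma=\mathbb E\,Z_i\otimes Z_i.
$$

Both $x_i$ and $y_i$ have law $\pi$. Hence $\mathbb EZ_i=0$, $\|Z_i\|^2\le8m/\Lambda$, $\|\Sigma\|\le2$ and $\operatorname{tr}\Sigma\le2m/\Lambda$.

The operators $Y_i=(Z_i\otimes Z_i-\Sigma)/m$ satisfy $\|Y_i\|\le8/\Lambda$ and $\sum_i\mathbb EY_i^2\preceq8\Sigma/\Lambda$. Bernstein's inequality applies with $\sigma^2=16/\Lambda$, $d=m$ and $z=\epsilon/2$. It gives $\|\sum_iY_i\|\le\epsilon/2$, except with probability $8(m+1)e^{-\Lambda\epsilon^2/136}$. By Pinelis' inequality, the sample mean satisfies $\|\bar Z\|\le\epsilon$, except with probability $2e^{-\Lambda\epsilon^2/16}$. These two probabilities sum to at most $18me^{-\Lambda\epsilon^2/136}$.

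On the good event, $\|k_{\hat\pi_y}-k_\pi\|_\gamma\le\epsilon$ and $\|\sum_iY_i-\bar Z\otimes\bar Z\|\le\epsilon$. Two blocks of the latter operator are

$$
\Delta_C=C_\gamma^{-1/2}(\hat C-C)C_\gamma^{-1/2},\qquad \Delta_T=C_\gamma^{-1/2}(\hat T-T)C_\gamma^{-1/2},
$$

so both have norm at most $\epsilon$. Thus $W=(I+\Delta_C)^{-1}$ satisfies $\|W\|\le2$ and $\|W-I\|\le2\epsilon$. The operator $M=C_\gamma^{-1/2}TC_\gamma^{-1/2}$ is a contraction by (3). Therefore

$$
C_\gamma^{-1/2}(\hat G^*-T^*C_\gamma^{-1})C_\gamma^{1/2}=M^*(W-I)+\Delta_T^*W
$$

has norm at most $4\epsilon$, which is the first inequality. The second follows from (5) and $\|W\|\le2$. For the third, (5) and Lem. 2 give

$$
G^*r(u)=\gamma B^*C^{(\alpha-1)/2}C_\gamma^{-1/2}\,W\,C_\gamma^{-1/2}u,
$$

and $\|C^{(\alpha-1)/2}C_\gamma^{-1/2}\|\le\gamma^{\alpha/2-1}$ for $\alpha\in[1,2]$. ∎

### B.4 Proof of Theorem 3

Here $\lesssim$ may hide the parameters listed in the theorem, and $\ell=\ln(2/\delta)$. We intersect five events, each of probability at least $1-\delta/5$.

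The first event is $\varepsilon_0\lesssim\sqrt{\ell/(n\wedge n_0)}$. The second is that of Prop. 1 with $m=n$ and $\epsilon^2=136\kappa^2\ln(90n/\delta)/(n\gamma)$. Since $\alpha+\beta>1$, we have $\epsilon\le g/16$ for large $n$.

We compare $u_t=\hat G^{*t}(k_{\hat\mu_0}-k_{\hat\pi_y})$ with

$$
\bar u_t=(T^*C_\gamma^{-1})^t(k_{\hat\mu_0}-k_\pi),
$$

which is independent of the pairs. Let $N=\|q_0\|+\varepsilon_0/\sqrt\gamma\ge1$ and $\lambda=1-g/2$. The proof of (11) and Lem. 1 show that $\|u_t\|_\gamma$ and $\|\bar u_t\|_\gamma$ are at most $2\lambda^tN$. Unrolling the recursion for $u_t-\bar u_t$ gives

$$
\|u_t-\bar u_t\|_\gamma\le2\epsilon(1-g)^t+8\epsilon\sum_{j=1}^t(1-g)^{t-j}\|u_{j-1}\|_\gamma\lesssim\epsilon(t+1)\lambda^tN.\tag{14}
$$

Write $\zeta(u)=\sum_iv_i(u)\xi_i$, so that $\zeta_t=\zeta(\bar u_{t-1})+\zeta(u_{t-1}-\bar u_{t-1})$. The weights $v(\bar u_{t-1})$ do not use the outputs. So (9), a union bound over $t$ and Prop. 1 give, on a third event,

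$$
\|\zeta(\bar u_{t-1})\|\lesssim t\lambda^{t-1}N\sqrt{\ell/n}\quad\text{for all }t.
$$

For the other part, let $\chi_i=C_\gamma^{-1/2}(k_{x_i}-k_{\hat\pi_x})$ and $\Xi=\frac1n\sum_i\xi_i\otimes\chi_i$. Then $\zeta(u)=\Xi WC_\gamma^{-1/2}u$, so $\|\zeta(u)\|\le2\|\Xi\|_{\rm HS}\|u\|_\gamma$ for every $u$.

Empirical centering reduces sums of squares, so $\sum_i\|\chi_i\|^2\le\sum_i\|\phi(x_i)\|_\gamma^2$. The terms on the right lie in $[0,4\kappa^2/\gamma]$ and have mean $\operatorname{tr}(CC_\gamma^{-1})\lesssim\gamma^{-\beta}$. For $\beta<1$ this bound follows from (SD\*) by comparison with an integral, and for $\beta=1$ from $\operatorname{tr}C\le\kappa^2$. The scalar Bernstein inequality gives, on a fourth event and for large $n$,

$$
\tfrac1n\textstyle\sum_i\|\chi_i\|^2\lesssim\gamma^{-\beta}+\ell/(n\gamma)\lesssim\gamma^{-\beta}.
$$

Pinelis' inequality, applied conditionally on the inputs, then gives $\|\Xi\|_{\rm HS}\lesssim\sqrt{\ell\gamma^{-\beta}/n}$ on a fifth event. By the choice of $\gamma$,

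$$
\epsilon\|\Xi\|_{\rm HS}\lesssim\frac{\ln(n/\delta)}{n\gamma^{(1+\beta)/2}}=\gamma^{\alpha/2}\ln(n/\delta).
$$

Also, $\|G^*r_t\|\lesssim\gamma^{\alpha/2}\lambda^{t-1}N$ by Prop. 1. Using (14) and summing in Thm. 1, we obtain

$$
\mathcal E_\infty\lesssim\varepsilon_0+ND,\qquad D=\sqrt{\ell/n}+\gamma^{\alpha/2}\ln(n/\delta).
$$

For large $n$ we have $D\le\sqrt\gamma$, because $\alpha>1$ and $n\gamma\to\infty$. Thus $ND\le\|q_0\|D+\varepsilon_0$, which proves the claim. ∎

### B.5 Proof of Theorem 4

**One block.** Condition on $\hat\mu_0$ and on the earlier blocks, and write $u=u_{t-1}$ and $u'=u_t$. Put

$$
\gamma=\frac1{\eta m},\qquad \psi_i=\frac{k_{y_i}-k_{y_i'}}{\sqrt2},\qquad F_i=\eta\sum_{0\le j<i}(I-\eta C)^j.
$$

Each $F_i$ with $0\le i\le m$ is a $\gamma$-filter. The couples $(\varphi_i,\psi_i)$ are i.i.d., with $\mathbb E\,\varphi_i\otimes\varphi_i=C$, $\mathbb E\,\varphi_i\otimes\psi_i=T$ and $\|\varphi_i\|^2,\|\psi_i\|^2\le2\kappa^2$. By (12), we have $u'=\sum_iw_i\psi_i$, $r_t=e_m$ and $\|v_t\|^2=\sum_iw_i^2$. Let $V=\sum_i\mathbb Ew_i^2$, and let $\mathbb E_i$ denote conditioning on the first $i$ couples.

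Taking expectations in (12) gives $\mathbb Ee_i=\gamma F_iu$. The fluctuation $o_i=e_i-\mathbb Ee_i$ satisfies

$$
o_i=(I-\eta C)o_{i-1}-D_i,\qquad D_i=w_i\varphi_i-\mathbb E_{i-1}[w_i\varphi_i].\tag{15}
$$

Hence $\mathbb E\|o_i\|^2\le\mathbb E\|o_{i-1}\|^2-\eta\,\mathbb E\|So_{i-1}\|^2+2\kappa^2\mathbb Ew_i^2$. Summing over $i$,

$$
\mathbb E\|o_m\|^2+\eta\sum_i\mathbb E\|So_{i-1}\|^2\le2\kappa^2V.\tag{16}
$$

Next, $\mathbb Ew_i^2=\eta^2(\gamma^2\|SF_{i-1}u\|^2+\mathbb E\|So_{i-1}\|^2)$. With (13) and (16), this gives $V\le\frac2m\|u\|_\gamma^2+2\eta\kappa^2V$. Since $\eta\kappa^2\le1/4$, we conclude that

$$
V\le\tfrac4m\|u\|_\gamma^2,\qquad \mathbb E\|r_t\|^2\le\gamma^2\|F_mu\|^2+2\kappa^2V\le4\gamma\|u\|_\gamma^2.\tag{17}
$$

Since $\mathbb E_{i-1}[w_i\psi_i]=\eta T^*e_{i-1}$, we have $\mathbb Eu'=T^*\bar Fu$, where $\bar F=\frac1m\sum_{0\le i<m}F_i$ is a $\gamma$-filter. By (15), $\eta\sum_{i=1}^mo_{i-1}=-\sum_{i=1}^mF_{m-i}D_i$. Therefore

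$$
u'-T^*\bar Fu=\sum_i(U_i-\mathbb E_{i-1}U_i),\qquad U_i=w_i(\psi_i-T^*F_{m-i}\varphi_i).
$$

By (3) and (13), $\|U_i\|_\gamma^2\le8\kappa^2w_i^2/\gamma$. Orthogonality of martingale increments gives

$$
\mathbb E\|u'-T^*\bar Fu\|_\gamma^2\le8\kappa^2V/\gamma\le32\eta\kappa^2\|u\|_\gamma^2.\tag{18}
$$

**All blocks.** Let $\gamma_t=2/(\eta m_t)$ for $1\le t\le H$, $\gamma_{H+1}=\gamma_H$ and $\gamma_*=2/(\eta n)$. By (6), $\gamma_*\le\gamma_t\le12t^2\gamma_*$. Put $N_t^2=\mathbb E\|u_t\|_{\gamma_{t+1}}^2$.

We have shown that $u_t=T^*\bar F_tu_{t-1}+d_t$, with deterministic $\gamma_t$-filters $\bar F_t$ and martingale differences $d_t$. Orthogonality, Lem. 1 and (18) give

$$
N_t^2\le4(1-g)^{2t}N_0^2+128\eta\kappa^2\sum_{j=1}^t(1-g)^{2(t-j)}N_{j-1}^2.
$$

Here $128\eta\kappa^2=g/2$ and $(1-g)^2+g/2\le(1-g/2)^2$. Gronwall's inequality yields $N_t\le2(1-g/2)^tN_0$.

By (9) and (17), $\mathbb E(\|\zeta_t\|+\|r_t\|)\lesssim t\sqrt{\gamma_*}\,N_{t-1}$ for $t\le H$. The same bound holds for $t=H+1$ by (3), because $\kappa^2+\gamma_H\le2/\eta\le12(H+1)^2\gamma_*$. The expected series in Thm. 1 is therefore $\lesssim g^{-2}\sqrt{\gamma_*}\,N_0$. Finally,

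$$
\sqrt{\gamma_*}\,N_0\le\sqrt{\gamma_*}\,\|q_0\|+(\mathbb E\varepsilon_0^2)^{1/2}\lesssim\frac{\kappa s\|q_0\|}{\sqrt n}+\frac{\kappa}{\sqrt{n\wedge n_0}},
$$

and Thm. 1 gives the claim. ∎

### B.6 Proof of Proposition 2

Define $\epsilon$ by $32(n\wedge n_0)\epsilon^2=\ln(1/(4\delta))$, so that $\epsilon\le1/4$. Let $\nu_0$ be uniform on $\{x_+,x_-\}$. Let $\nu_\pm$ put mass $\frac12\pm\epsilon$ on $x_+$ and the rest on $x_-$. Then $\mathrm{KL}(\nu_+\|\nu_-)\le16\epsilon^2$. Put $D=\|k_{x_+}-k_{x_-}\|$ and $\lambda=\min\{\rho,a(D/2)^{\alpha-1}\}$.

If $n\le n_0$, take the two models $P(x,\cdot)=\nu_\pm$ with $\mu_0=\nu_0$. Here $A=0$.

If $n_0<n$, take $P(x,\cdot)=\lambda\delta_x+(1-\lambda)\nu_0$ with $\mu_0=\nu_\pm$. Here $\|A\|=\lambda$, $T=\lambda C$, and the only nonzero eigenvalue of $C$ is $D^2/4$.

In each case both models lie in $\mathcal M_k$, and $C$ has rank one. The two laws $\mu_1$ are at MMD distance at least $2\lambda D\epsilon$. The two data distributions have divergence at most $\ln(1/(4\delta))$. By the Bretagnolle-Huber inequality, any estimator has $\mathcal E_1\ge\lambda D\epsilon$ with probability at least $\delta$ under one of the two models. It remains to note that $\ln(1/(4\delta))\ge\frac13\ln\delta^{-1}$. ∎

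### B.7 Proof of Theorem 5

**Part 1 and the upper bound in part 2.** Take $s=1/(1-\rho)$. In part 1, Lem. 2 gives $p_\infty\le\bar p$ if $\alpha>1$, and $p_\infty=1$ if $\alpha=1$ and $a\le1$. Thm. 4 gives the upper bound, and Prop. 2 with $\delta=1/8$ gives the lower bound.

In part 2 we have $p_\tau\le a^\tau$. Use the one-pass forecast up to time $\tau=\lfloor\ln n/(2\ln(a/\rho))\rfloor$, and output $\hat\pi$ afterwards. Since $\|\mu_t-\pi\|_{\mathcal H^*}\le2\rho^t$, the risk is $\lesssim s^5a^\tau n^{-1/2}+\rho^{\tau+1}\lesssim s^5n^{-\theta/2}$.

**A family of chains.** Fix integers $\tau\ge L\ge2$, and let $M=\lceil(2n)^{L/(L-1)}\rceil$ and $N=M(\tau+1)$. A state is a triple

$$
x=(j,l,w)\in[M]\times\{0,\dots,\tau\}\times\{\pm1\},
$$

consisting of a track, a layer and a bit. Choose signs $\sigma_{j,l}$ for $l<\tau$, with $\sigma_{j,l}=1$ for $l\ge L$.

With probability $1-\rho$, the chain jumps to a uniform state. Otherwise it moves to $(j,l+1,\sigma_{j,l}w)$ if $l<\tau$, and to $(j,0,w')$ with a uniform bit $w'$ if $l=\tau$. The transition matrix is doubly stochastic, so $\pi$ is uniform and $\|A\|\le\rho$.

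Let $h_l(j,l',w)=w\,\mathbf 1[l'=l]$, so that $\|h_l\|^2_{L^2_\pi}=1/(\tau+1)$. Take $q_0=1+h_0$, which has values in $[0,2]$.

**The kernel.** Choose numbers $\omega_l\in[1,\sqrt M]$ with $\omega_l=1$ for $l\le L$, and set

$$
k(x,x')=\frac12\mathbf 1[x=x']+\sum_{l=0}^\tau\frac{\omega_l^2-1}{4M}h_l(x)h_l(x').
$$

This kernel is strictly positive definite, is bounded by one, and does not depend on the signs. Its integral operator $K$ on $L^2_\pi$ satisfies $Kh_l=\frac{\omega_l^2}{4N}h_l$. It equals $\frac1{4N}I$ on the orthogonal complement of the $h_l$.

We now check (RC\*). Split $L^2_\pi$ into the functions that are even in $w$ and the spaces $O_l$ of odd functions supported on layer $l$. The operator $A$ preserves the even functions and annihilates $O_0$. The operator $A/\rho$ maps $O_{l+1}$ isometrically onto $O_l$, and for $l\ge L$ it sends $h_{l+1}$ to $h_l$. Consequently,

$$
\|K^{-\alpha/2}AK^{1/2}\|\le\rho\,(4N)^{(\alpha-1)/2}\max\Big\{1,\max_{L\le l<\tau}\frac{\omega_{l+1}}{\omega_l^\alpha}\Big\}.\tag{19}
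$$

On mean-zero functions, $SS^*=K$. So if the right side of (19) is at most $a$, then

$$
TT^*=S^*AKA^*S\preceq a^2S^*K^\alpha S=a^2C^{1+\alpha}.
$$

In that case every choice of signs gives a model in $\mathcal M_k$.

**The product of the signs is hidden.** Draw a uniform sign $\varsigma$. Independently for each track $j$, draw $(\sigma_{j,l})_{l<L}$ uniformly subject to $\prod_{l<L}\sigma_{j,l}=\varsigma$. Then $A^\tau h_\tau=\varsigma\rho^\tau h_0$. Also, $\|h_\tau\|_{\mathcal H}^2=\langle h_\tau,K^{-1}h_\tau\rangle=4M/\omega_\tau^2$. The unit vector $h=h_\tau/\|h_\tau\|_{\mathcal H}$ therefore satisfies

$$
\int h\,d\mu_\tau=\varsigma\Delta,\qquad \Delta=\frac{\rho^\tau\omega_\tau}{2\sqrt M\,(\tau+1)}.
$$

Let $\Omega$ be the event that every track $j$ has a cell $(j,l)$ with $l<L$ containing no input $x_i$. A union bound over tracks and ordered $L$-tuples of distinct inputs gives

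$$
\mathbb P(\Omega^c)\le M(n/N)^L\le n^L/M^{L-1}\le2^{-L}\le1/4.
$$

The inputs and $\hat\mu_0$ are independent of the signs. Given the inputs, the law of the outputs depends only on the signs of the visited cells. On $\Omega$, the visited signs with $l<L$ are i.i.d. uniform for either value of $\varsigma$. Thus on $\Omega$ the sign $\varsigma$ is still uniform given all the data. Every estimator then has Bayes risk

$$
\mathbb E\,\mathcal E_\infty\ge\mathbb E\Big|\int h\,d\hat\mu_\tau-\varsigma\Delta\Big|\ge\tfrac34\Delta.
$$

**The lower bound in part 2.** Take

$$
L=\lceil\sqrt{\ln n}\rceil+1,\qquad d=\Big\lfloor\frac{\ln M}{2\ln(a/\rho)}\Big\rfloor,\qquad \tau=L+d,\qquad \omega_{L+i}=(a/\rho)^i.
$$

The right side of (19) is at most $a$. We have $\omega_\tau\ge\rho\sqrt M/a$ and $\rho^d\ge M^{-\theta/2}$, so

$$
\Delta\ge\frac{\rho^{L+1}M^{-\theta/2}}{2a(\tau+1)}.
$$

The claim follows because $M\le ne^{O(\sqrt{\ln n})}$ and $\tau=O(\ln n)$.

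**Part 3.** Take $L=2$, so that $M=4n^2$, and

$$
d=\Big\lceil\frac{\ln\ln M}{\ln(1/\alpha)}\Big\rceil,\qquad \tau=L+d,\qquad \omega_{L+i}=M^{(1-\alpha^i)/2}.
$$

Then $\omega_{l+1}/\omega_l^\alpha=M^{(1-\alpha)/2}$ for $l\ge L$. The right side of (19) equals $\rho\,(4(\tau+1))^{(\alpha-1)/2}$, which is at most $a$ for large $n$. Moreover, $\omega_\tau\ge\sqrt{M/e}$ and $\rho^d\ge\rho(\ln M)^{-\ln\rho/\ln\alpha}$. Hence

$$
\Delta\ge\frac{\rho^3(\ln M)^{-\ln\rho/\ln\alpha}}{2\sqrt e\,(\tau+1)},
$$

and $\tau=O(\ln\ln n)$ gives the claim. ∎
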